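# Lower Bounds for Importance Corrected Neural JKO Sampling of Strongly Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance corrected neural JKO sampling alternates invertible flows with rejection-resampling steps. We prove that its final output can be almost singular to a strongly log-concave target whose condition number is arbitrarily close to one. All bounds concern total variation and models with finitely many parameter bits.

Consider first flows of polynomial size that evaluate the target locally and, far from the mode, equal its score up to a correction of size $O(\sqrt d)$. Let the Gaussian latent distribution be wider than the target by a factor $C\sqrt{\log d}\log\log d$. Then there is a target, Gaussian up to an exponentially small error, on which the rejection steps must cost $\exp(\Omega(d/\log\log d))$, for every training method and every running time. Without the bound on the correction, the JKO loss itself causes a failure. If step sizes start at most at one and grow at most fourfold, and each block is trained at least as well as the proximal point map, then running time times rejection cost must grow linearly in the width ratio, up to a nearly exponential cap. The exact JKO scheme needs logarithmic time. Finally, for flows that never evaluate the target, the larger of parameter size and rejection cost is at least $\exp(d^{1/3-o(1)})$. A recent learning result of Baliga shows that this exponent is sharp.

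## 1 Introduction

Let $\nu$ be a probability measure on $\mathbb R^d$ with density proportional to $e^{-V}$. Langevin dynamics samples from $\nu$ by following the Wasserstein gradient flow of $\mathrm{KL}(\cdot,\nu)$. Neural JKO methods aim to follow the same curve with deterministic invertible maps, trained one step of the scheme of Jordan et al. (1998) at a time. In return, they know the density of their own output. Hertrich & Gruhlke (2025) use this density to insert rejection-resampling steps between the flow blocks. They argue that these steps escape the curse of dimensionality, because the model supplies its own proposal.

This argument presupposes that the learned flow comes close to the target. For strongly convex $V$, both Langevin dynamics and the exact JKO scheme converge exponentially fast and forget earlier errors. One would therefore expect learned flows to succeed at least in this case.

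We show that they need not. A flow that uses $\nabla V$ records in its density the fine structure of $V$ along the way to the mode. Noise would erase this record. An invertible map can erase it only by knowing it, and near the mode the target no longer reveals it. The resulting error survives any number of further blocks that stay near the mode, and rejection removes it only at nearly exponential cost.

**Contributions** We study targets with $(1-\epsilon)I\preceq\nabla^2V\preceq(1+\epsilon)I$ and latent distribution $\mathcal N(0,\sigma^2I)$. The model has $2^D$ parameter bits, where $2\le D\le d/50$, and uses $R$ latent draws per output sample on average.

- Suppose that the velocity evaluates $V$ locally and equals $-\nabla V+O(\sqrt d)$ far from the mode. If $\sigma\gtrsim\sqrt D\log D$, constant accuracy requires $R\gtrsim\exp(cd/\log D)$, for any training and any running time. The same holds for the gradient flow initialization of Hertrich & Gruhlke, already for a large constant $\sigma$ (Theorem 3.1).
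- For arbitrary local velocities, good optimization of the JKO loss is itself an obstruction. Under Assumption 3.3, the running time $T$ must satisfy $R(1+T)\gtrsim\sigma/(\sqrt D\log D)$, unless $R\gtrsim\exp(cd/\log D)$ (Theorem 3.4).
- If the velocity does not evaluate $V$, the optimal value of $\log R$ is $d/D^2$, up to logarithmic factors and an additive constant (Theorem 4.1). The upper bound here uses results of Baliga (2026).

In the first two results, the single linear map $z\mapsto z/\sigma$ samples the target up to error $e^{-d}$. The failure is caused by following the gradient flow.

**Outline** Section 2 defines the models. Section 3 treats flows that evaluate the target and Section 4 treats flows that do not. We conclude in Section 5. All proofs are in Appendices A–C.

**Related Work** Convergence of inexact JKO schemes was proved by Cheng et al. (2024) and Di Marino et al. (2025), assuming that each step is close to an exact one in a suitable sense. Theorem 3.4 shows that optimality within a large architecture does not give comparable guarantees. McBride et al. (2026) study the failure of gradient flow samplers on multimodal targets, and Duan et al. (2026) address multimodality by reweighting. There the exact Wasserstein flow is slow, whereas here it is fast.

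Velocities of the form "target score minus learned score" are used by Maoutsa et al. (2020) and Boffi & Vanden-Eijnden (2023). Supplying $\nabla V$ to the network is known as Langevin preconditioning, see Zhang & Chen (2022) and He et al. (2025). Hardness of score estimation (Song, 2024; Montanari & Vu, 2025) and sensitivity of Langevin dynamics to a wrong score (Cao et al., 2026) concern scores that must be learned or approximated. In our setting $\nabla V$ is exact. The link between KL divergence and the cost of importance sampling is due to Chatterjee & Diaconis (2018).

Our perturbations are spherical spin glass Hamiltonians (Crisanti & Sommers, 1992). That gradient dynamics lowers their energy by an extensive amount is known at fixed degree (Ben Arous et al., 2020). The closest work is by Baliga (2026), who uses such fields to determine the sample complexity of learning well-conditioned log-concave laws. That work identifies the scale $d/D^2$ which reappears in Section 4. The idea that invertible dynamics cannot erase information goes back to Landauer (1961).

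## 2 Preliminaries

**Targets** Fix $\epsilon\in(0,\frac12]$. Let $\mathcal V_\epsilon$ be the set of smooth $V\colon\mathbb R^d\to\mathbb R$ with
$$V(0)=0,\qquad \nabla V(0)=0,\qquad (1-\epsilon)I\preceq\nabla^2V\preceq(1+\epsilon)I.$$
We write $\nu\propto e^{-V}$, $\gamma=\mathcal N(0,I)$ and $\mu_0=\mathcal N(0,\sigma^2I)$. After rescaling, this describes a standard Gaussian latent distribution and a target of width $1/\sigma$. Constants $c,C>0$ depend only on $\epsilon$ and may change from line to line.

For $\sigma\ge1$ we have $\mathrm{KL}(\mu_0,\nu)\le\sigma^2d$. By the log-Sobolev inequality, the gradient flow and the exact JKO scheme with unit steps therefore reach constant accuracy in time $O(\log(\sigma d))$.

**Flows** An *architecture with $N$ bits* is a set $\Theta$ with $|\Theta|\le2^N$. Each $\theta\in\Theta$ specifies times $0=t_0<\dots<t_K=T$ and, for each $V\in\mathcal V_\epsilon$, a velocity field $v=v_\theta^V(z,t)$. We assume that $\dot X_t=v(X_t,t)$, $X_0=z$, has unique solutions and that the maps $z\mapsto X_t(z)$ are diffeomorphisms. The interval $(t_{k-1},t_k]$ is the $k$-th *block* and $\tau_k=t_k-t_{k-1}$ is its step size. Training may select $\theta$ as an arbitrary function of $V$.

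The architecture is *blind* if $v_\theta^V$ does not depend on $V$. It is *local* if $v_\theta^V(z,t)$ depends on $V$ only through its restriction to the ball $\{z':|z'|\le2|z|+1\}$. Plain neural networks are blind. Networks that also receive $V(z)$, $\nabla V(z)$ or higher derivatives at $z$ are local.

**Rejection Steps** A rejection step keeps a sample $z\sim\mu$ with probability $\alpha(z)$ and otherwise replaces it by an independent sample from $\mu$. Its rate is $r=1-\int\alpha\,d\mu$ and its output law is $(\alpha+r)\mu$. Hertrich & Gruhlke (2025) use the *importance-based* choice $\alpha=\min\{1,\ell\,d\nu/d\mu\}$, with $\ell$ tuned so that $r=0.2$. Their Theorem 4.2 shows that such steps do not increase $\mathrm{KL}(\cdot,\nu)$.

Unless stated otherwise, we allow arbitrary $\alpha$, which may depend on all of $V$. A *model* consists of $\theta$ and finitely many rejection steps placed at the times $t_k$. We denote its output law by $\mu_{\rm out}$. Its *cost*
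$$R=\prod_i(1+r_i)$$
is the expected number of latent draws per sample.

Since the flow is invertible, the law entering block $k$ has the form $(X_{t_{k-1}})_\#(w_k\mu_0)$. Each rejection step multiplies the weight by at most $1+r_i$. Hence
$$\mu_{\rm out}=(X_T)_\#(w\mu_0),\qquad w\le R,\qquad w\le Rw_k\quad\text{for all }k.\tag{1}$$

**The JKO Loss** If $\mu$ enters block $k$ and $\mu^+$ leaves it, the training loss is
$$\mathcal L_k(v)=\frac12\,\mathbb E\int_{t_{k-1}}^{t_k}|v(X_t,t)|^2\,dt+\mathrm{KL}(\mu^+,\nu),\qquad X_{t_{k-1}}\sim\mu .$$
Let $V_s(z)=\min_{z'}\{V(z')+|z-z'|^2/(2s)\}$, with minimizer $P_sz$. The *proximal field* on block $k$ is
$$b(z,t)=-\nabla V_{t_k-t}(z)=-\nabla V(P_{t_k-t}z).$$
It moves $z$ along a straight line to $P_{\tau_k}z$, and it minimizes the loss when the entropy term is dropped. Since $|P_sz|\le|z|$, it is local.

Throughout, $D$ is an integer with $2\le D\le d/50$.

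## 3 Flows that Evaluate the Target

### 3.1 Score-Based Velocities

The gradient flow with densities $p_t$ has velocity $-\nabla V-\nabla\log p_t$. This suggests using the first term exactly and learning the second. Our first theorem shows that this can fail for every choice of parameters. The proof is given in Appendix B.3.

**Theorem 3.1.** *Consider an architecture with $2^D$ bits in one of the following two settings.*

*(i) It is local, and for some $B\ge1$ its velocities satisfy*
$$|v(z,t)+\nabla V(z)|\le B\sqrt d\quad\text{whenever }|z|\ge B\sqrt d.$$
*Moreover, $\sigma\ge CB\sqrt D\log D$.*

*(ii) Its first block has velocity $-\nabla V$ and length at least $1$, all later blocks are blind, and $\sigma\ge C$.*

*Then there is $V\in\mathcal V_\epsilon$ with $\mathrm{TV}(\nu,\gamma)\le e^{-d}$ such that every model satisfies*
$$1-\mathrm{TV}(\mu_{\rm out},\nu)\le CR\exp\Big(-\frac{cd}{\log D}\Big).$$

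There is no restriction on the running time. In (i), the size of the velocity near the mode is unrestricted too. Setting (ii) is the gradient flow initialization from Remark E.2 of Hertrich & Gruhlke (2025).

**Remark 3.2.** Polynomial size corresponds to $D=O(\log d)$, which gives the bound in the abstract. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ further yields
$$\mathrm{KL}(\mu_{\rm out},\nu)\ge \frac{cd}{\log D}-\log R-C.$$
This divergence equals the bias of the usual variational estimate of the log-normalizing constant.

The bound in (i) is harmless for the target $\gamma$ itself. There the learned term should be $z/\sigma_t^2$, with $\sigma_t^2=1+(\sigma^2-1)e^{-2t}$. Clipping it at length $2\sqrt d$ changes only an exponentially small fraction of the trajectories.

### 3.2 Training with the JKO Loss

A general local architecture could ignore $\nabla V$ and apply $z\mapsto z/\sigma$. We show that the JKO loss prevents this.

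**Assumption 3.3.** The step sizes satisfy $\tau_1\le1$ and $\tau_{k+1}\le4\tau_k$. All rejection rates are at least $e^{-d}$. For some $B\ge1$, every block satisfies
$$\mathcal L_k(v)\le\mathcal L_k(b)+\tau_kB^2d,\tag{2}$$
where both losses are evaluated for the law that actually enters the block.

This covers constant step sizes and the schedule $\tau_{k+1}=4\tau_k$ of Hertrich & Gruhlke (2025), provided that $\tau_1\le1$. Condition (2) holds with $B=1$ for the global minimizer over any class of blocks containing $b$. The next two results are proved in Appendix B.4.

**Theorem 3.4.** *Let $\sigma\ge C$. For every local architecture with $2^D$ bits there is $V\in\mathcal V_\epsilon$ with $\mathrm{TV}(\nu,\gamma)\le e^{-d}$ such that every model fulfilling Assumption 3.3 satisfies*
$$1-\mathrm{TV}(\mu_{\rm out},\nu)\le CR\exp\Big(-\frac{cd}{\log D}\Big)+C\Big(\frac{RB(1+T)\sqrt D\log D}{\sigma}\Big)^2.$$

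For example, take $\sigma=d$, unit steps, polynomial size and bounded $R$ and $B$. The exact scheme converges in $O(\log d)$ steps, while the trained model needs at least $d^{1-o(1)}$. For $\sigma=e^{\sqrt d}$, the exact scheme needs $O(\sqrt d)$ steps, and no such model with polynomial size, running time and cost succeeds.

For small steps, it suffices that the blocks are as good as the standard preconditioner.

**Corollary 3.5.** *In Theorem 3.4, replace (2) by $\mathcal L_k(v)\le\min\{\mathcal L_k(0),\mathcal L_k(-\nabla V)\}$, and let the rejection steps be importance-based. Then the conclusion holds with $B=C(1+\sigma\max_k\tau_k)$.*

## 4 Flows that Do Not Evaluate the Target

Without its optional initialization, the architecture of Hertrich & Gruhlke (2025) is blind. It must then either store the fine structure of the target or recover it by rejection. The following theorem describes this trade-off. The proof is in Appendix C.

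**Theorem 4.1.** *Let $\sigma>0$.*

*(i) For every blind architecture with $2^D$ bits there is $V\in\mathcal V_\epsilon$ such that every model satisfies*
$$1-\mathrm{TV}(\mu_{\rm out},\nu)\le CR\exp\Big(-\frac{cd}{D^2\log D}\Big).$$

*(ii) If $D\ge C\log d$, there is a blind architecture with $2^D$ bits with the following property. For every $V\in\mathcal V_\epsilon$, some $\theta$ followed by importance-based rejection steps of rate $0.2$ achieves*
$$\mathrm{TV}(\mu_{\rm out},\nu)\le0.1,\qquad\log R\le C\Big(1+\frac{d\log^2d}{D^2}\Big).$$

Hence the least value of $\max\{2^D,R\}$ with which blind architectures reach accuracy $0.1$ on $\mathcal V_\epsilon$ is $\exp(d^{1/3+o(1)})$. Without rejection, part (i) requires $\exp(d^{1/2-o(1)})$ bits. Importance correction thus lowers the exponent, but does not remove the curse of dimensionality. Part (ii) rests on two results from the preprint of Baliga (2026). It counts parameter bits and does not bound the time needed to evaluate the velocity.

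## 5 Conclusions

**Methodology** All lower bounds come from one fact. No measure from a fixed list of moderate size can overlap much with a well-spread measure on the low-energy set of a spin glass. In Section 4, that measure is the target. In Section 3, it is the model at an early time, and invertibility carries the error to the output.

**Outlook** The proofs indicate how to avoid the obstruction of Section 3. One can add noise, which erases the record. One can also let late blocks evaluate $V$ where the early blocks did, or match the scale of the latent distribution to the target before training. Whether JKO training of local architectures is efficient on all of $\mathcal V_\epsilon$ for $\sigma=1$ remains open.

**Limitations** The targets are worst-case examples and the constants are not optimized. We prove no lower bounds in weak metrics such as the energy distance. Unlike Theorem 3.1, Theorem 3.4 gives only a polynomial bound when $\sigma$ is polynomial. Stochastic layers and auxiliary variables are not covered.

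## References

- Baliga, K. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
- Banach, S. Über homogene Polynome in $(L^2)$. *Studia Math.*, 1938.
- Ben Arous, G., Gheissari, R., Jagannath, A. Bounding flows for spherical spin glass dynamics. *Comm. Math. Phys.*, 2020.
- Boffi, N., Vanden-Eijnden, E. Probability flow solution of the Fokker–Planck equation. *Mach. Learn.: Sci. Technol.*, 2023.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Cao, D., Chen, A., Sridharan, K., Wu, Y. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.
- Chatterjee, S., Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- Cheng, X., Lu, J., Tan, Y., Xie, Y. Convergence of flow-based generative models via proximal gradient descent in Wasserstein space. *IEEE Trans. Inf. Theory*, 2024.
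- Crisanti, A., Sommers, H.-J. The spherical p-spin interaction spin glass model: the statics. *Z. Phys. B*, 1992.
- Di Marino, S., Naldi, E., Villa, S. Inexact JKO and proximal-gradient algorithms in the Wasserstein space. arXiv:2505.23517, 2025.
- Duan, C., Hertrich, J., Steidl, G. Neural sampling with reweighted normalizing flows via the Wasserstein–Fisher–Rao JKO scheme. arXiv:2610.10278, 2026.
- He, J., et al. No trick, no treat: pursuits and challenges towards simulation-free training of neural samplers. Preprint, 2025.
- Hertrich, J., Gruhlke, R. Importance corrected neural JKO sampling. *ICML*, 2025. arXiv:2407.20444.
- Jordan, R., Kinderlehrer, D., Otto, F. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.
- Landauer, R. Irreversibility and heat generation in the computing process. *IBM J. Res. Dev.*, 1961.
- Maoutsa, D., Reich, S., Opper, M. Interacting particle solutions of Fokker–Planck equations through gradient-log-density estimation. *Entropy*, 2020.
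- McBride, D., Khandagale, P., Garcia-Cardona, C., Lin, Y. T. Wasserstein gradient flows and forward-only diffusion are not enough for multimodal sampling. arXiv:2610.02081, 2026.
- Montanari, A., Vu, V. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
- Otto, F., Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- Song, M. J. Cryptographic hardness of score estimation. arXiv:2404.03272, 2024.
- Zhang, Q., Chen, Y. Path integral sampler: a stochastic control approach for sampling. *ICLR*, 2022.

## A Background on Random Polynomials

We write $\hat z=z/|z|$. For finite measures, the *overlap* $\mathrm{ov}(\lambda,\kappa)$ is the total mass of $\min\{\lambda,\kappa\}$. It equals $1-\mathrm{TV}$ for probability measures and is invariant under a common diffeomorphism. For $R\ge1$ it satisfies $\mathrm{ov}(R\lambda,\kappa)\le R\,\mathrm{ov}(\lambda,\kappa)$. We also use that a uniform unit vector $u$ and a fixed unit vector $e$ satisfy
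$$\mathbb P(|\langle u,e\rangle|>s)\le2e^{-ds^2/2}.\tag{3}$$

Let $G\in(\mathbb R^d)^{\otimes D}$ have independent standard Gaussian entries. On the unit sphere, define
$$h(u)=\langle G,u^{\otimes D}\rangle,\qquad\text{so that}\qquad\mathbb E\,h(u)h(u')=\langle u,u'\rangle^D.$$
Derivatives of $h$ are spherical derivatives. For fixed $u$, we have $h(u)\sim\mathcal N(0,1)$ and $\nabla h(u)\sim\mathcal N(0,DI_{d-1})$.

**Lemma A.1.** *Let $M=C_0\sqrt{d\log D}$ with a sufficiently large universal $C_0\ge2$. With probability at least $0.9$, everywhere on the sphere,*
$$|h|\le M,\qquad|\nabla h|\le M\sqrt D,\qquad\|\nabla^2h\|\le MD.\tag{4}$$

*Proof.* For orthonormal $u,e$, let $h_j(u,e)$ be the $j$-th derivative of $s\mapsto h(u\cos s+e\sin s)$ at $0$. This process has covariance $\cos^D(s-s')$, so $h_0,h_1,h_2$ have variances $1$, $D$ and $3D^2-2D$. In terms of the symmetrization $S$ of $G$,
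$$h_0=S[u^D],\qquad h_1=D\,S[u^{D-1},e],\qquad h_2=D(D-1)S[u^{D-2},e,e]-D\,S[u^D].$$
The norm of a symmetric multilinear form on a Hilbert space is attained on the diagonal (Banach, 1938), so $\|S\|=\sup|h|$. Hence each $h_j$ is $D^3\sup|h|$-Lipschitz in $(u,e)$.

Take a $1/(2D^3)$-net of the orthonormal pairs. It has $\exp(O(d\log D))$ elements. By a union bound, $|h_j|\le\frac12MD^{j/2}$ on the net with probability at least $0.9$. Then
$$\sup|h_j|\le\tfrac12MD^{j/2}+\tfrac12\sup|h|.$$
Apply this first with $j=0$ and then with $j=1,2$. ∎

Under (4), differentiation in polar coordinates gives, for smooth $\phi$,
$$\big\|\nabla^2[\phi(|z|)h(\hat z)]\big\|\lesssim MD\Big(|\phi''|+\frac{|\phi'|}{|z|}+\frac{|\phi|}{|z|^2}\Big)\tag{5}$$
with a universal constant.

Call a measure $\lambda$ of mass at most one *spread* if $\lambda(|\langle\hat z,e\rangle|>\frac12)\le2e^{-d/32}$ for all unit vectors $e$.

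**Lemma A.2.** *Let $(\kappa_\theta)$ be at most $2^{2^D}$ absolutely continuous probability measures that do not depend on $G$. Let $10\le a\le\sqrt{d/8}$. With probability at least $0.9$,*
$$\mathrm{ov}(\lambda,\kappa_\theta)\le e^{-a^2/8}$$
*holds simultaneously for all $\theta$ and all spread $\lambda$ carried by $\{z:h(\hat z)\le-a\}$.*

*Proof.* Put $\ell=a^2/8\le d/64$. Let $\mathcal M_\theta$ be the set of probability measures $\eta\le e^\ell\kappa_\theta$ that satisfy $\eta(|\langle\hat z,e\rangle|>\frac12)\le2e^{-d/64}$ for all unit $e$. This set does not depend on $G$. If it is nonempty, define
$$\Gamma_\theta=\sup_{\eta\in\mathcal M_\theta}\Big(-\int h(\hat z)\,d\eta\Big).$$

Each term of the supremum is linear in $G$, with variance
$$\iint\langle\hat z,\hat z'\rangle^D\,d\eta\,d\eta\le2^{-D}+2e^{-d/64}\le3\cdot2^{-D}.$$
Thus $\Gamma_\theta$ is $\sqrt{3\cdot2^{-D}}$-Lipschitz in $G$.

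Jensen's inequality gives $e^{s\Gamma_\theta}\le e^\ell\int e^{-sh}\,d\kappa_\theta$ for $s>0$. Taking expectations, we get $s\,\mathbb E\Gamma_\theta\le\ell+s^2/2$, and so $\mathbb E\Gamma_\theta\le\sqrt{2\ell}=a/2$. Gaussian concentration now yields
$$\mathbb P(\Gamma_\theta\ge a)\le\exp(-a^22^D/24)\le\exp(-4\cdot2^D).$$
By a union bound, $\Gamma_\theta<a$ for all $\theta$ with probability at least $0.9$.

If some $\lambda$ as in the statement had $\mathrm{ov}(\lambda,\kappa_\theta)>e^{-\ell}$, then the normalization of $\min\{\lambda,\kappa_\theta\}$ would belong to $\mathcal M_\theta$. This would give $\Gamma_\theta\ge a$. ∎

In the applications we may assume $a\ge10$, since otherwise the claimed bounds are trivial for large $C$. We fix a smooth $\psi\colon[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$.

## B Proofs from Section 3

### B.1 The Target

Assume (4). With a small universal $c_1\le1/200$, put
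$$\rho=\frac{\sigma\sqrt d}{20},\qquad A=\frac{c_1\epsilon}{MD},\qquad a=\frac{ADd}{4500},$$
and define
$$V(z)=\tfrac12|z|^2+A\,\psi(|z|/\rho)\,|z|^2\,h(\hat z).$$
By (5), $V\in\mathcal V_\epsilon$ if $c_1$ is small enough. Note that $a^2=cd/\log D\le d/8$.

We have $V=V^\circ:=\frac12|z|^2$ on $\{|z|\le\rho\}$, and $V\ge\frac14|z|^2$ everywhere. Gaussian tail bounds therefore give $\mathrm{TV}(\nu,\gamma)\le e^{-d}$ for $\sigma\ge C$.

Call a point $z$ *typical* if
$$\tfrac12\sigma\sqrt d\le|z|\le2\sigma\sqrt d,\qquad h(\hat z)\le a,\qquad|\nabla h(\hat z)|^2\ge Dd/4.$$
By Gaussian tail bounds, Fubini's theorem and Markov's inequality, with probability at least $0.9$ over $G$,
$$\mu_0(z\text{ is not typical})\le Ce^{-cd/\log D}.\tag{6}$$

Let $Y_t$ be the trajectory starting at $z$ of the proximal field $b$, for step sizes as in Assumption 3.3. We also allow $Y_t$ to be the trajectory of $-\nabla V$. In that case every time counts as a block end. In both cases $|Y_t|$ is nonincreasing.

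**Lemma B.1.** *There is a universal $c_2\in(0,\frac1{160})$ such that the following holds for typical $z$.*

*(i) At every block end $t\ge\frac15$, we have $h(\hat Y_t)\le-2a$, and the angle between $Y_t$ and $z$ is at most $\frac18$.*

*(ii) At block ends $t\ge640$, we have $|Y_t|\le\rho/8$. At block ends $t\le3200$, we have $|Y_t|\ge c_2\sigma\sqrt d$.*

*Proof.* The gradient flow is the limit of proximal iterations, so it suffices to treat the latter. A step from $y$ to $y'=P_\tau y$ satisfies $y=y'+\tau\nabla V(y')$. Hence
$$(1+\tau/2)|y'|\le|y|\le(1+3\tau/2)|y'|.$$
At block ends, this gives $e^{-3t/2}|z|\le|Y_t|\le|z|/(1+t/2)$, which proves (ii).

The radial component of $\nabla V(y')$ is $\omega y'$ for some $\omega\in[\frac12,\frac32]$. Its tangential component is $A\psi|y'|\nabla h(\hat y')$, where $\psi=\psi(|y'|/\rho)$. Put $g=|\nabla h(\hat y')|$. Then $\hat y$ is reached from $\hat y'$ along the great circle with direction $\nabla h(\hat y')$, after an angle $\vartheta$ given by
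$$\tan\vartheta=\frac{\tau A\psi g}{1+\omega\tau}.$$
In particular, $\tan\vartheta\le1$ and $MD\vartheta\le\min\{1,\tau\}\,g$. Taylor's formula and (4) give
$$h(\hat y')\le h(\hat y)-\tfrac12\vartheta g,\qquad|\nabla h(\hat y)|\le(1+\tau)g.\tag{7}$$
So no step increases $h$.

By the condition on the step sizes, the first block end that is at least $\frac15$ is at most $1$. Until then, $|Y_t|\ge\frac12e^{-3/2}\sigma\sqrt d\ge2\rho$. These steps therefore have $\psi=1$ and $\vartheta\ge\frac12\tan\vartheta\ge\tau Ag/5$. By (7), they also have $g^2\ge Dd/(4e^2)\ge Dd/30$. Together they lower $h$ by at least
$$\frac15\cdot\frac A{10}\cdot\frac{Dd}{30}=3a.$$
This proves the first claim in (i).

Finally, $\vartheta=0$ if $|y'|\le\rho$. Otherwise,
$$\vartheta\le2AM\sqrt D\log(1+\tau/2)\le2AM\sqrt D\log(|y|/|y'|).$$
The angles sum to at most $2AM\sqrt D\log40\le\frac18$. ∎

### B.2 Invertibility Preserves the Error

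In each proof below, we assign to $\theta$ a time $t^*\in[1,T]$ that is a block end for $Y$ and does not depend on $G$. Let $F_\theta$ be the flow map from time $t^*$ to time $T$ of $v_\theta^{V^\circ}$, the velocity for the Gaussian potential. Put $\kappa_\theta=(F_\theta^{-1})_\#\gamma$.

These measures do not depend on $G$. We can therefore fix $G$ such that (4), (6) and the conclusion of Lemma A.2 all hold.

**Lemma B.2.** *Let $\mathcal G$ be a measurable set of typical starting points such that, for $z\in\mathcal G$,*

*(a) the angle between $X_{t^*}$ and $Y_{t^*}$ is at most $a/(M\sqrt D)$, and*

*(b) $X_T=F_\theta(X_{t^*})$.*

*Then*
$$1-\mathrm{TV}(\mu_{\rm out},\nu)\le Re^{-a^2/8}+e^{-d}+\int_{\mathcal G^c}w\,d\mu_0.\tag{8}$$

*Proof.* Let $\lambda=(X_{t^*})_\#(1_{\mathcal G}\mu_0)$. By (a), (4) and Lemma B.1, it is carried by $\{h(\hat z)\le-a\}$. Since $a/(M\sqrt D)\le\frac18$, the angle between $X_{t^*}$ and $z$ is at most $\frac14$ on $\mathcal G$. So $\lambda$ is spread, by (3) with $s=\frac14$.

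By (1) and (b),
$$\mu_{\rm out}\le R\,(F_\theta)_\#\lambda+(X_T)_\#(1_{\mathcal G^c}w\mu_0).$$
Because $F_\theta$ is invertible, Lemma A.2 gives
$$\mathrm{ov}((F_\theta)_\#\lambda,\gamma)=\mathrm{ov}(\lambda,\kappa_\theta)\le e^{-a^2/8}.$$
Replacing $\gamma$ by $\nu$ changes the overlap with $\mu_{\rm out}$ by at most $e^{-d}$. ∎

To verify (a), we use the tolerance
$$\Delta=\frac{c_2\,a}{2M\sqrt D}\,\sigma\sqrt d=\frac{c\,\sigma\sqrt d}{\sqrt D\log D}.$$
It satisfies $\Delta<\rho/8$ and $\Delta<\frac12c_2\sigma\sqrt d$. If $t^*\le3200$, then $|X_{t^*}-Y_{t^*}|\le\Delta$ implies (a), by Lemma B.1(ii).

Short runs need no choice of $t^*$. Suppose that $T<640$ and that $|X_T-Y_T|\le\Delta$ on a set $\mathcal G$ of typical points. Then $|X_T|\ge\frac12c_2\sigma\sqrt d\ge3\sqrt d$ on $\mathcal G$. This region has $\gamma$-mass at most $e^{-d}$, so (8) holds in this case too.

### B.3 Proof of Theorem 3.1

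Let $Y$ be the trajectory of $-\nabla V$, and let $\mathcal G$ be the set of all typical points. By (1) and (6), the last term of (8) is at most $CRe^{-cd/\log D}$. It remains to establish (8).

In setting (ii), take $t^*=t_1$. Then $X_{t^*}=Y_{t^*}$, and (b) holds because the later blocks are blind.

In setting (i), the assumption on $\sigma$ gives $640B\sqrt d\le\Delta$. Monotonicity of $\nabla V$ implies $|X_t-Y_t|\le tB\sqrt d$ as long as $X$ has stayed outside the ball of radius $B\sqrt d$. For $t\le640$, this estimate in turn gives $|X_t|\ge\frac12c_2\sigma\sqrt d>B\sqrt d$. By continuity,
$$|X_t-Y_t|\le\Delta\qquad\text{for all }t\le\min\{T,640\}.$$
This settles the case $T<640$.

Otherwise take $t^*=640$. Then (a) holds and $|X_{t^*}|<\rho/4$. On the sphere $|z|=\rho/4$ we have
$$\langle v,\hat z\rangle\le-\rho/4+B\sqrt d<0.$$
So the trajectory stays in the ball of radius $\rho/4$ at all later times. On this ball, locality gives $v_\theta^V=v_\theta^{V^\circ}$. Uniqueness of solutions yields (b), and Lemma B.2 applies. ∎

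### B.4 Proofs of Theorem 3.4 and Corollary 3.5

Let $Y$ be the trajectory of $b$. Write $H(\mu)=\int p\log p$ for a measure $\mu$ with density $p$. Define
$$\mathcal E_k=\frac12\,\mathbb E\int_{t_{k-1}}^{t_k}|v-b|^2(X_t,t)\,dt,$$
where $X_{t_{k-1}}$ has the law entering block $k$. We control these errors with the auxiliary functional
$$\mathcal H(\mu)=\mathrm{KL}(\mu,\pi),\qquad\pi\propto e^{-V/\sigma^2}.$$
Since $\frac14|z|^2\le V\le\frac34|z|^2$, we have $\mathcal H(\mu_0)\le d$.

**Step 1: One block.** The Hamilton–Jacobi equation $\partial_sV_s=-\frac12|\nabla V_s|^2$ gives
$$\frac d{dt}V_{t_k-t}(X_t)=\tfrac12|v-b|^2-\tfrac12|v|^2.$$
Let $\mu$ and $\mu^+$ be the laws before and after the block. Integrating, we obtain
$$\int V\,d\mu^+\le\int V\,d\mu+\mathcal E_k$$
and
$$\mathcal L_k(v)-\mathcal L_k(b)=\mathcal E_k+H(\mu^+)-H((P_{\tau_k})_\#\mu).\tag{9}$$
The inverse of $P_{\tau_k}$ has Jacobian matrix $I+\tau_k\nabla^2V$. Therefore
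$$H(\mu)\le H((P_{\tau_k})_\#\mu)\le H(\mu)+2\tau_kd.$$
Together with (2), this yields $H(\mu^+)+\mathcal E_k\le H(\mu)+3\tau_kB^2d$. Up to a constant, $\mathcal H(\mu)=H(\mu)+\sigma^{-2}\int V\,d\mu$. As $\sigma^2\ge2$, we conclude that
$$\mathcal H(\mu^+)+\tfrac12\mathcal E_k\le\mathcal H(\mu)+3\tau_kB^2d.\tag{10}$$

**Step 2: One rejection step.** Let $\tilde\mu=(\alpha+r)\mu$, and let $\mu'$ be the law of a rejected sample. Then $(1+r)\mu=\tilde\mu+r\mu'$. Thus $\tilde\mu\le(1+r)\mu$ and $r\mu'\le(1+r)\mu$, which gives
$$\mathcal H(\tilde\mu)+r\mathcal H(\mu')\le(1+r)\mathcal H(\mu)+(1+r)\log(1+r)+r\log\frac1r.$$
Using $\mathcal H(\mu')\ge0$ and $r\ge e^{-d}$, we get
$$\mathcal H(\tilde\mu)+2d\le(1+r)(\mathcal H(\mu)+2d).\tag{11}$$
By induction, (10) and (11) also show that all entropies and second moments above are finite.

**Step 3: Most trajectories follow the proximal field.** Iterating (10) and (11) gives
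$$\sum_k\mathcal E_k\le6RB^2d(1+T).$$
Put $Q(z)=\int_0^T|v-b|(X_t,t)\,dt$. By the Cauchy–Schwarz inequality and $w\le Rw_k$,
$$\int Q^2\,w\,d\mu_0\le2RT\sum_k\mathcal E_k\le12R^2B^2d(1+T)^2.$$
Let $\mathcal G$ be the set of typical $z$ with $Q(z)\le\Delta$. Markov's inequality and (6) yield
$$\int_{\mathcal G^c}w\,d\mu_0\le CRe^{-cd/\log D}+\frac{12R^2B^2d(1+T)^2}{\Delta^2}.\tag{12}$$

**Step 4: Conclusion.** The field $-b(\cdot,t)$ is the gradient of a convex function. Hence $|X_t-Y_t|\le Q\le\Delta$ on $\mathcal G$ for all $t\le T$. If $T<640$, this gives (8).

Otherwise, let $t^*$ be the first block end that is at least $640$. The condition on the step sizes gives $t^*\le3200$, so (a) holds. For $t\ge t^*$ we have $|X_t|\le\rho/8+\Delta<\rho/4$, so (b) holds by locality. Thus (8) holds in both cases. Inserting (12) and the value of $\Delta$ proves Theorem 3.4. ∎

*Proof of Corollary 3.5.* Neither the blocks nor the rejection steps increase $\mathrm{KL}(\cdot,\nu)$, so it stays below $\sigma^2d$. By Talagrand's transport inequality, every law entering a block has second moment at most $C\sigma^2d$.

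Apply (9) to the field $-\nabla V$. Its flow does not increase $|z|$, and it increases $H$ by at most $2\tau_kd$. Moreover, $|\nabla V(z)-\nabla V(P_sz)|\le3s|z|$. Consequently,
$$\mathcal L_k(-\nabla V)-\mathcal L_k(b)\le C\tau_k^3\sigma^2d+2\tau_kd.$$
Hence (2) holds with the stated $B$. ∎

## C Proofs from Section 4

### C.1 Proof of Theorem 4.1(i)

Put $\beta=c_1\epsilon d/(MD)$, so that $\beta^2=cd/(D^2\log D)$, and define
$$V(z)=\tfrac12|z|^2+\beta\,\psi(4|z|/\sqrt d)\,h(\hat z).$$
Under (4), estimate (5) gives $V\in\mathcal V_\epsilon$ for small $c_1$. We also have $\beta M\le d/100$ and $\beta^2\le d/200$.

Let $Z=\int e^{-\beta h(u)}\,du$, where $du$ is the uniform probability measure on the sphere. Then $\mathbb EZ=e^{\beta^2/2}$. The even moments of $\sqrt d\,\langle u,u'\rangle$ are bounded by those of a standard Gaussian, so
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\iint e^{\beta^2\langle u,u'\rangle^D}du\,du'\le\iint e^{\beta^2\langle u,u'\rangle^2}du\,du'\le\Big(1-\frac{2\beta^2}d\Big)^{-1/2}\le1.01.$$
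By Chebyshev's inequality, $Z\ge\frac12e^{\beta^2/2}$ with probability at least $0.9$.

Since the architecture is blind, the measures $\kappa_\theta=(X_T)_\#\mu_0$ do not depend on $G$. Fix $G$ such that the bound on $Z$, the bounds (4), and Lemma A.2 with $a=\beta/4$ all hold. As $\gamma(|z|\ge\sqrt d/2)\ge\frac12$, we obtain
$$\frac{d\nu}{d\gamma}(z)\le4e^{-\beta^2/2}\exp\big(-\beta\,\psi(4|z|/\sqrt d)\,h(\hat z)\big).$$

This has two consequences. First, $\nu(h(\hat z)>-a)\le4e^{-\beta^2/4}$. Second, $\nu\le4e^{d/100}\gamma$, so $\nu$ is spread by (3) and $d\ge100$. Let $\lambda$ be the restriction of $\nu$ to $\{h(\hat z)\le-a\}$. By (1), $\mu_{\rm out}\le R\kappa_\theta$. Hence
$$\mathrm{ov}(\mu_{\rm out},\nu)\le R\,\mathrm{ov}(\kappa_\theta,\lambda)+4e^{-\beta^2/4}\le Re^{-\beta^2/128}+4e^{-\beta^2/4}.\qquad∎$$

### C.2 Proof of Theorem 4.1(ii)

We use two results of Baliga (2026) on laws whose potentials have Hessian between $\frac12I$ and $2I$. Here $d$ is large and $m_0$ is a universal constant.

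- **Theorem 4 there.** For $m_0\le m\le d$, some estimator based on $n\le\exp(Cm\log(1+d/m))$ samples has expected squared $W_2$-error at most $\eta^2:=d/m^3$.
- **Lemma 53 there.** For two such laws, the relative Fisher information $J$ satisfies $J^{3/2}\le\frac92W_2\,(J+\frac94d)$.

**Step 1: A cover of the targets.** Every target from $\mathcal V_\epsilon$ is bounded by $3^{d/2}\mathcal N(0,2I)$. Given samples from a target, the estimator lands within distance $2\eta$ of it with probability at least $\frac34$. Given samples from $\mathcal N(0,2I)$ instead, the same event has probability at least $\frac34\,3^{-nd/2}$.

These events are disjoint for targets at distance greater than $4\eta$. A maximal family $(\kappa_\theta)$ of targets with mutual distances greater than $4\eta$ therefore has at most $2^{nd}$ elements. Choosing $m=\lfloor cD/\log d\rfloor$ ensures $m\ge m_0$ and $nd\le2^D$.

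By maximality, every target $\nu$ has some $\theta$ with $W_2(\nu,\kappa_\theta)\le4\eta$. The second cited result gives $J\le Cd/m$. The HWI inequality (Otto & Villani, 2000) then yields
$$\mathrm{KL}(\nu,\kappa_\theta)\le W_2\sqrt J\le Cd/m^2.$$

The Brenier map from $\mu_0$ to $\kappa_\theta$ is a bi-Lipschitz diffeomorphism, by Caffarelli's contraction theorem (2000) and elliptic regularity. Its linear interpolation with the identity is the flow of a velocity field. These fields form a blind architecture with $2^D$ bits.

**Step 2: Rejection.** In terms of $f=d\mu/d\nu$, an importance-based step of rate $0.2$ is
$$f\mapsto\min\{f,\ell\}+0.2f,\qquad\text{where}\quad\int\min\{f,\ell\}\,d\nu=0.8.$$
Necessarily $\ell\ge0.8$, so the new ratio is at least $\min\{1.2f,0.96\}$. Starting from $f_0=d\kappa_\theta/d\nu$, steps of total cost $R$ therefore give a ratio of at least $\min\{Rf_0,0.96\}$.

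Put $s=25(\mathrm{KL}(\nu,\kappa_\theta)+1)$. Since $\int(\log(1/f_0))_+\,d\nu\le\mathrm{KL}(\nu,\kappa_\theta)+1$, Markov's inequality gives $\nu(f_0<e^{-s})\le0.04$. Stop as soon as $R\ge e^s$. Then
$$\mathrm{ov}(\mu_{\rm out},\nu)\ge0.96^2>0.9,\qquad\log R\le s+1\le C\Big(1+\frac{d\log^2d}{D^2}\Big).\qquad∎$$
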